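\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\HYP}{\operatorname{HYP}}
\newcommand{\APP}{\operatorname{APP}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\OPT}{X_{\mathrm{opt}}^{\mathrm{APP}}}
\newcommand{\OPTr}{\widehat{X}_{\mathrm{opt}}^{\mathrm{APP}}}

\begin{document}

\title{\bf Random Reference Points and\\ Exactly Optimal Multiplicative Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hypervolume-based algorithms represent a Pareto front by $\mu$ points that dominate as much volume as possible above a reference point. On linear fronts and on the fronts $c/x$, these points are known to have the best possible multiplicative approximation ratio if the reference point is chosen well. On other fronts there may be no such choice. We ask whether it helps to choose the reference point at random and to maximize the expected hypervolume. For every smooth bi-objective front with negative slope, we construct one probability distribution that works for all population sizes at once: among the sets of $\mu$ points containing the extreme points, the unique maximizer is exactly the optimal approximation, and there are no other local optima. Averaging over $k$ fixed reference points gives the optimal error up to a factor $1+O(k^{-1/2}\log^{3/4}k)$, uniformly in $\mu$. If the extreme points are not prescribed, we prove that every distribution fails for all large $\mu$, and that exact optimality returns when volume is measured only in the cone spanned by the front.
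\end{abstract}

\section{Introduction}

A problem with conflicting objectives usually has far more optimal trade-offs than an algorithm can store. A multi-objective evolutionary algorithm therefore needs a rule that says which $\mu$ points represent the Pareto front best. Two such rules are widely studied. The hypervolume indicator~\cite{ZT99} rewards the volume that the points dominate above a reference point. The multiplicative approximation ratio~\cite{PY00} is the factor by which the points have to be stretched in order to dominate the whole front. The first is a sum over the gaps between the points, while the second depends on the worst gap alone. One should not expect their optima to agree.

Friedrich, Neumann, and Thyssen~\cite{FNT} proved that they do agree on linear fronts and on the fronts $c/x$. This holds if both extreme points are prescribed, and also without this constraint if the reference point is tuned to the front and to $\mu$. Their numerical results show that the agreement breaks down on other shapes. Tuning cannot repair this in general. A reference point has only two coordinates, and for large $\mu$ the density of the points on the part of a front $f$ that dominates it is proportional to $\sqrt{-f'}$, as shown by Auger et al.~\cite{ABBZfoga}.

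For general fronts, the known guarantees are worst-case or asymptotic. Bringmann and Friedrich~\cite{BF13} compared the two optima in the worst case over all fronts with given ranges, and the logarithmic hypervolume~\cite{FBVI} is nearly optimal in that sense. Closest to our work is the study of the weighted hypervolume~\cite{ZBT07} by Auger et al.~\cite{ABBZgecco,ABBZtcs}. They derive the limit density $\sqrt{-f'w}$ for a weight $w$ and invert this formula to obtain any prescribed density as $\mu\to\infty$. A limit density determines neither the optimal set for a given $\mu$ nor its worst gap. Other related work includes the experimental use of two reference points~\cite{IIMN}, weights that are probability densities~\cite{EDY}, and a recent axiomatic description of indicators that measure the dominated region~\cite{WB26}. We are not aware of a result that gives exactly optimal approximations on general fronts for every population size, even when an arbitrary weight is allowed.

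We ask what can be achieved by choosing the reference point \emph{at random}. The indicator to be maximized is then an average of ordinary hypervolumes. Our main result is that this removes the discrepancy between the two goals completely. For each smooth front there is a distribution of the reference point such that, for every $\mu$, the optimal approximation containing the extreme points is the unique maximizer of the expected hypervolume. Like the best reference point in~\cite{FNT}, the distribution depends on the front. Unlike that point, it does not depend on $\mu$. Moreover, every other set can be improved by moving a single point, whereas for the ordinary hypervolume exchanges of single points can get stuck~\cite{BNPRW}. The same construction yields optimal additive approximations, or exactly equidistant points.

The reason behind this result is that an optimal approximation solves a whole family of covering problems simultaneously. Shrink the front towards the origin by some factor. If the factor exceeds the optimal ratio, the optimal approximation dominates all of the shrunken copy. If it is smaller, the $\mu$ points dominate disjoint arcs of the copy. We put a measure on each copy that gives all such arcs the same mass, so that no set does better in either case. The main work is to assemble these measures into the distribution function of a random point.

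Section~\ref{sec:def} fixes the notation, and Section~\ref{sec:main} proves the main result. Section~\ref{sec:finite} shows that a number of reference points independent of $\mu$ is enough to come arbitrarily close to the optimum. Section~\ref{sec:free} treats sets that need not contain the extreme points. We close with some open questions.

\section{Random Reference Points and Multiplicative Approximations}\label{sec:def}

Both objectives are maximized. A \emph{front} is the graph of a continuous, strictly decreasing function $f\colon[a,b]\to(0,\infty)$ with $0<a<b$. It is \emph{smooth} if $f$ is infinitely differentiable and $f'<0$ on all of $[a,b]$. We describe a solution set $X$ by its first coordinates $x_1\le\dots\le x_\mu$. Repetitions are allowed, so that optima exist by compactness. We write $\widehat{\cX}(\mu,f)$ for the family of all solution sets of size $\mu$ and, for $\mu\ge2$, $\cX(\mu,f)$ for those with $x_1=a$ and $x_\mu=b$. Throughout,
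\[
\Delta:=\{(s,t)\mid a\le s\le t\le b\}.
\]

\subsection{Hypervolume indicator}

Let $D(X):=\bigcup_i(-\infty,x_i]\times(-\infty,f(x_i)]$ be the region dominated by $X$. The hypervolume with respect to $r\in\R^2$ is $\HYP_r(X):=\vol\{z\in D(X)\mid z\ge r\}$.

\begin{definition}
A \emph{reference distribution} $\nu$ is the law of a random point $r\in\R^2$ with $\E[(b-r_1)_+(f(a)-r_2)_+]<\infty$. The \emph{expected hypervolume} is $\HYP_\nu(X):=\E[\HYP_r(X)]$.
\end{definition}

By Fubini's theorem,
\[
\HYP_\nu(X)=\int_{D(X)}w_\nu(z)\,dz\qquad\text{with}\qquad w_\nu(z):=\Pr[r\le z].
\]
Thus expected hypervolumes are the weighted hypervolumes whose weight is a distribution function.

For $(s,t)\in\Delta$, the point $(s,f(t))$ is dominated by $(x,f(x))$ iff $s\le x\le t$. Hence, for any weight $w$, maximizing $\int_{D(X)}w$ over $\cX(\mu,f)$ is the same as minimizing the \emph{loss} $\sum_{i<\mu}L(x_i,x_{i+1})$, where
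\begin{equation}\label{eq:loss}
L(s,t):=\iint_{s<\sigma\le\tau<t}\omega(\sigma,\tau)\,d\sigma\,d\tau,
\qquad \omega(s,t):=w(s,f(t))\,|f'(t)|.
\end{equation}
Here the front is assumed to be smooth. Only the values of $w$ on $B:=\{(s,f(t))\mid(s,t)\in\Delta\}$ matter.

\subsection{Approximations}

\begin{definition}
The \emph{approximation ratio} $\APP(X)$ is the least $\delta\ge1$ such that every $x\in[a,b]$ satisfies $x\le\delta x_i$ and $f(x)\le\delta f(x_i)$ for some $i$. Its minimizers over $\cX(\mu,f)$ and $\widehat{\cX}(\mu,f)$ are denoted by $\OPT(\mu,f)$ and $\OPTr(\mu,f)$.
\end{definition}

A point $x$ between two consecutive solutions $s$ and $t$ is approximated with ratio $\min\{x/s,f(x)/f(t)\}$. This is largest when the two terms agree. We therefore define
\begin{equation}\label{eq:gap}
g(s,t):=\log\delta,\qquad\text{where $\delta\in[1,t/s]$ solves } f(\delta s)=\delta f(t).
\end{equation}
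The numbers $\ee_i:=g(x_i,x_{i+1})$ are the \emph{gaps} of $X$. For $X\in\cX(\mu,f)$ we have $\log\APP(X)=\max_i\ee_i$. Most of our arguments use only the following properties of $g$.

\begin{definition}
A \emph{gap function} is a continuous function $g$ on $\Delta$ that vanishes for $s=t$, strictly decreases in $s$, and strictly increases in $t$. It is \emph{smooth} if it is infinitely differentiable near $\Delta$ and its partial derivatives satisfy $g_s<0<g_t$ on $\Delta$.
\end{definition}

The function~\eqref{eq:gap} is a gap function. On a smooth front it is smooth, since the implicit function theorem gives
\begin{equation}\label{eq:partials}
g_s=\frac{f'(\delta s)}{f(t)-sf'(\delta s)},\qquad g_t=\frac{-f'(t)}{f(t)-sf'(\delta s)}.
\end{equation}
Other smooth gap functions on a smooth front are the additive error, defined by $f(s+g)=f(t)+g$, and the Euclidean distance between $(s,f(s))$ and $(t,f(t))$.

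Let $G:=g(a,b)$. For $0\le\ee\le G$ and $s$ in the interval $I_\ee:=\{s\mid g(s,b)\ge\ee\}$, let $T_\ee(s)$ be the unique $t$ with $g(s,t)=\ee$. The map $T_\ee$ is an increasing homeomorphism from $I_\ee$ onto $[T_\ee(a),b]$.

\section{Results for sets containing the extreme points}\label{sec:main}

In Sections~\ref{sec:opt}--\ref{sec:smooth}, $g$ may be any gap function. We first describe the sets that minimize the largest gap. We then show that they maximize a measure of the dominated region, and finally that this measure can be realized by a random reference point.

\subsection{Optimal approximations}\label{sec:opt}

The following lemma is a version of the optimality criterion of~\cite{FNT}.

\begin{lemma}\label{lem:equal}
For every $m\ge1$, every interval in $[a,b]$ of positive length has exactly one partition into $m$ parts with equal gaps. If $\ee$ is their common value, every other partition into $m$ parts has a gap larger than $\ee$ and a gap smaller than $\ee$.
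\end{lemma}

\begin{proof}
Choose a partition $x_0\le\dots\le x_m$ that minimizes the largest gap and, subject to this, the number of largest gaps. If its gaps are not all equal, some largest gap is adjacent to a smaller one, and moving their common point slightly contradicts the choice.

Let $y_0\le\dots\le y_m$ be a partition with all gaps at most $\ee$. By the monotonicity of $g$, induction from the left gives $y_i\le x_i$, and induction from the right gives $y_i\ge x_i$. So the partitions coincide. If all gaps are at least $\ee$, the same holds with both inequalities reversed.
\end{proof}

We write $X_g(\mu)$ for the set in $\cX(\mu,f)$ with equal gaps. For the gap function~\eqref{eq:gap}, the lemma shows that $\OPT(\mu,f)$ is unique and equals $X_g(\mu)$.

\subsection{Analytic results for continuous fronts}

If the dominated region may be measured in an arbitrary way, no smoothness is needed. The proof uses the classical piecewise solution of Abel's functional equation~\cite{Kuczma}. It is similar in spirit to Busemann's integral-geometric construction of metrics with prescribed geodesics~\cite{Busemann}.

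\begin{theorem}\label{thm:measure}
For every front $f$ and every gap function $g$ there is a finite Borel measure $m$ on $B$ such that, for all $\mu\ge2$, the unique maximizer of $m(D(X))$ over $\cX(\mu,f)$ is $X_g(\mu)$.
\end{theorem}

\begin{proof}
Let $0<\ee<G$. As $T_\ee(s)-s$ is bounded away from zero, finitely many applications of $T_\ee^{-1}$ take any point of $[a,b]$ into $[a,T_\ee(a)]$. So there is a unique function $A_\ee$ on $[a,b]$ that grows linearly from $0$ to $1$ on $[a,T_\ee(a)]$ and satisfies
\[
A_\ee(T_\ee(s))=A_\ee(s)+1\qquad(s\in I_\ee).
\]
It is continuous and strictly increasing, and $A_\ee(s)$ is Borel measurable in $(s,\ee)$. The number $A_\ee(t)-A_\ee(s)-1$ has the same sign as $g(s,t)-\ee$.

Let $m_\ee$ be the image of the measure $dA_\ee$ on $I_\ee$ under $s\mapsto(s,f(T_\ee(s)))$. This point is not dominated by $X$ iff $x_i<s<T_\ee(s)<x_{i+1}$ for some $i$. Therefore
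\[
m_\ee(B\setminus D(X))=\sum_{i<\mu}\bigl(A_\ee(x_{i+1})-A_\ee(x_i)-1\bigr)_+\ \ge\ \bigl(A_\ee(b)-(\mu-1)\bigr)_+ .
\]
The right-hand side does not depend on $X$, and the inequality is strict iff $\min_i\ee_i<\ee<\max_i\ee_i$. So $X_g(\mu)$ attains equality for every $\ee$, while any other set fails to do so on an interval of values $\ee$. The measure $m:=\int_0^G m_\ee/A_\ee(b)\,d\ee$ has the required property.
\end{proof}

\subsection{Analytic results for smooth fronts}\label{sec:smooth}

Now let $f$ and $g$ be smooth. The measure just constructed need not have a monotone density, so it need not come from a reference distribution. We replace the derivative of $A_\ee$ by a function that is regular in both variables, up to and including $\ee=0$.

\begin{definition}
A positive function $\rho\in C^2([a,b]\times[0,G])$ is \emph{invariant} if
\begin{equation}\label{eq:inv}
\rho(s,g(s,t))\,g_t(s,t)=-\rho(t,g(s,t))\,g_s(s,t)\qquad\text{for all }(s,t)\in\Delta .
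\end{equation}
A weight $w$ is \emph{balanced} if, for some invariant $\rho$, the function $\omega(s,t)$ in~\eqref{eq:loss} equals the two sides of~\eqref{eq:inv}.
\end{definition}

As $T_\ee'=-g_s/g_t$, condition~\eqref{eq:inv} says that $T_\ee$ preserves the measure $\rho(s,\ee)\,ds$. For a balanced weight we put $P(s,u):=\int_0^u\rho(s,\ee)\,d\ee$. This is strictly increasing in $u$.

\begin{lemma}\label{lem:balanced}
Let $w$ be balanced and $\mu\ge2$. Every $X\in\cX(\mu,f)$ other than $X_g(\mu)$ can be given a strictly smaller loss by an arbitrarily small move of one point. In particular, $X_g(\mu)$ is the unique minimizer of the loss.
\end{lemma}

\begin{proof}
We use the left side of~\eqref{eq:inv} in the first integral and the right side in the second, and substitute $\ee=g$. This gives
\begin{equation}\label{eq:edges}
\int_s^t\omega(s,\tau)\,d\tau=P(s,g(s,t)),\qquad
\int_s^t\omega(\sigma,t)\,d\sigma=P(t,g(s,t)).
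\end{equation}
These two integrals are $-\partial L/\partial s$ and $\partial L/\partial t$. Hence, for $1<i<\mu$,
\begin{equation}\label{eq:grad}
-\frac{\partial}{\partial x_i}\sum_{j<\mu}L(x_j,x_{j+1})=P(x_i,\ee_i)-P(x_i,\ee_{i-1}).
\end{equation}
If $X\ne X_g(\mu)$, then $\ee_{i-1}\ne\ee_i$ for some $i$. By~\eqref{eq:grad}, moving $x_i$ into the larger of these two gaps decreases the loss.
\end{proof}

Next we show that invariant functions exist. The map $T_\ee$ tends to the identity as $\ee\to0$, and the piecewise construction then takes unboundedly many steps. We handle this by a standard method from the theory of normal forms (see, e.\,g.,~\cite{Takens}): we solve the equation up to a high order and sum the remainder along orbits.

\begin{lemma}\label{lem:exist}
Every smooth gap function has an invariant function.
\end{lemma}

\begin{proof}
Let $\varphi:=\log(-g_t/g_s)$. We need a function $h=\log\rho$ of class $C^2$ with
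\begin{equation}\label{eq:cohom}
h(t,\ee)-h(s,\ee)=\varphi(s,t)\qquad\text{whenever }\ee=g(s,t).
\end{equation}
A smooth function on $\Delta$ that vanishes on the diagonal is $t-s$ times a smooth function. In particular $g=(t-s)\gamma$, where $\gamma>0$ because $g_t>0$. Also $\varphi$ vanishes on the diagonal, because $g_s+g_t=0$ there.

We first construct smooth functions $h_0,h_1,\dots$ on $[a,b]$ such that, for each $N\ge0$,
\[
R_N(s,t):=\varphi(s,t)-\sum_{j<N}g(s,t)^j\bigl(h_j(t)-h_j(s)\bigr)=(t-s)^{N+1}\psi_N(s,t)
\]
with $\psi_N$ smooth. This holds for $N=0$. Given $\psi_N$, choose $h_N$ with $h_N'(s)=\psi_N(s,s)/\gamma(s,s)^N$. Then
\[
R_{N+1}(s,t)=(t-s)^{N+1}\Bigl(\psi_N(s,t)-\gamma(s,t)^N\int_0^1h_N'(s+\theta(t-s))\,d\theta\Bigr).
\]
The bracket vanishes on the diagonal, which completes the induction.

It remains to remove $R_3$. Since $g_t>0$, we can use $(s,\ee)=(s,g(s,t))$ as smooth coordinates near $\Delta$. In these coordinates,
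\[
T_\ee(s)=s+\ee\,\chi(s,\ee)\qquad\text{and}\qquad R_3=\ee^4\,\psi(s,\ee)
\]
with the smooth functions $\chi=1/\gamma>0$ and $\psi=\psi_3/\gamma^4$. Extend both smoothly to $\R^2$ so that $\chi>0$ everywhere and $\chi-1$ and $\psi$ have compact support. For $s\in[a,b]$ and $0<\ee\le G$, define
\[
u_0:=s,\qquad u_{n+1}:=u_n+\ee\,\chi(u_n,\ee),\qquad
h_*(s,\ee):=-\ee^4\sum_{n\ge0}\psi(u_n,\ee).
\]
As $\chi$ is bounded away from zero, only terms with $n\le C/\ee$ can be nonzero. So $h_*$ is smooth for $\ee>0$. The sum telescopes, and we get $h_*(T_\ee(s),\ee)-h_*(s,\ee)=\ee^4\psi(s,\ee)$.

Let $\nabla$ denote differentiation with respect to $(s,\ee)$. The recursion gives
\begin{align*}
|\nabla u_{n+1}|&\le(1+C\ee)\,|\nabla u_n|+C,\\
|\nabla^2u_{n+1}|&\le(1+C\ee)\,|\nabla^2u_n|+C\bigl(\ee|\nabla u_n|^2+|\nabla u_n|+1\bigr).
\end{align*}
For $n\le C/\ee$ the powers $(1+C\ee)^n$ are bounded. Thus $|\nabla u_n|=O(\ee^{-1})$, and then $|\nabla^2u_n|=O(\ee^{-2})$. For $j\le2$, the derivatives of order $j$ of a single term $\ee^4\psi(u_n,\ee)$ are therefore $O(\ee^{4-j})$, and those of $h_*$ are $O(\ee^{3-j})$, uniformly in $s$. Setting $h_*(s,0):=0$ makes $h_*$ a $C^2$ function on $[a,b]\times[0,G]$. Now $h:=h_0+\ee h_1+\ee^2h_2+h_*$ satisfies~\eqref{eq:cohom}.
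\end{proof}

An invariant function stays invariant when it is multiplied by a positive smooth function of $\ee$. This freedom is enough to turn a balanced weight into a distribution function.

\begin{theorem}\label{thm:main}
Let $f$ be a smooth front. There is a reference distribution $\nu$ supported on $B$ such that, for every $\mu\ge2$, the unique maximizer of $\HYP_\nu$ over $\cX(\mu,f)$ is $\OPT(\mu,f)$. Every other set in $\cX(\mu,f)$ can be strictly improved by an arbitrarily small move of one point.

More generally, for every smooth gap function $g$ there is such a distribution with $X_g(\mu)$ in place of $\OPT(\mu,f)$.
\end{theorem}

\begin{proof}
Take $\rho$ from Lemma~\ref{lem:exist}. For a constant $K>0$ define on $\Delta$
\[
V(s,t):=\frac{\rho(s,g(s,t))\,g_t(s,t)}{|f'(t)|},\qquad W:=e^{-Kg}\,V .
\]
The function $V$ is positive and of class $C^2$. As $K\to\infty$, we have uniformly on $\Delta$
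\begin{align*}
e^{Kg}\,W_s&=-Kg_sV+O(1),\\
e^{Kg}\,W_t&=-Kg_tV+O(1),\\
e^{Kg}\,W_{st}&=K^2g_sg_tV+O(K).
\end{align*}
Since $g_s<0<g_t$ on the compact set $\Delta$, we can fix $K$ so that $W_s>0$, $W_t<0$, and $W_{st}<0$. For $(s,t)\in\Delta$ the rectangle $[a,s]\times[t,b]$ lies in $\Delta$, and
\[
W(s,t)=W(a,b)+\int_a^sW_s(\sigma,b)\,d\sigma+\int_t^b|W_t(a,\tau)|\,d\tau+\int_a^s\!\!\int_t^b|W_{st}|\,d\tau\,d\sigma .
\]
Thus $W(s,t)$ is the mass of this rectangle under a finite positive measure on $\Delta$. The measure consists of an atom at $(a,b)$, densities on the two sides $t=b$ and $s=a$, and the density $|W_{st}|$ in the interior. Let $Z$ be its total mass. Divide the measure by $Z$, and let $\nu$ be its image under $(\sigma,\tau)\mapsto(\sigma,f(\tau))$. Then
\[
w_\nu(s,f(t))=W(s,t)/Z .
\]
So $w_\nu$ is balanced, with the invariant function $e^{-K\ee}\rho(s,\ee)/Z$, and Lemma~\ref{lem:balanced} proves the claim.
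\end{proof}

From now on, $g$ is the multiplicative gap function~\eqref{eq:gap}.

\subsection{Evaluation for two specific fronts}

Consider $f(x)=c/x^2$. Here $g(s,t)=\frac23\log(t/s)$, so $\OPT(\mu,f)$ is a geometric progression with some quotient $\theta>1$. For $\mu\ge5$ it does not maximize $\HYP_r$ for any $r$ strictly below the front. Indeed, in a maximizer the inner points $x_2$ and $x_4$ contribute a positive volume, so $r_1<x_2$ and $r_2<f(x_4)$. Stationarity at $x_3$ then reads $1-\theta^{-2}=2(1-\theta^{-1})$, which forces $\theta=1$. On the other hand, $\rho(s,\ee)=e^{-3\ee}/s$ is invariant and gives a weight proportional to $z_1$. Hence choosing $r_1$ uniformly from $[0,b]$ and $r_2=0$ yields the optimal approximation for every $\mu$.

Next consider $f(x)=\sqrt{1-x^2}$ with $0<a<b<1$. Here $g(s,t)=-\frac12\log(1+s^2-t^2)$. The function $\rho(s,\ee)=se^{-2\ee}$ is invariant and gives the weight $z_1z_2$. So a reference point drawn uniformly from the unit square works for all such arcs and all $\mu$.

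These two cases can also be reduced to the fronts of~\cite{FNT} by squaring coordinates. Theorem~\ref{thm:main} needs no such substitution.

\section{Influence of the number of reference points}\label{sec:finite}

The distribution in Theorem~\ref{thm:main} has infinite support, and we now replace it by simpler ones. A small change of the weight has little effect on the total loss. This alone does not control the approximation ratio, because a single gap accounts for only about a fraction $1/\mu$ of the loss. We need an estimate for the worst gap that is uniform in $\mu$.

\subsection{Perturbed weights}

Fix a smooth front and a balanced weight $w$. All constants in this section depend only on these two.

\begin{lemma}\label{lem:stable}
There are $\eta_0,C>0$ with the following property. Let $0<\eta\le\eta_0$, and let $\tilde w$ be a measurable weight with $|\tilde w/w-1|\le\eta$ on $B$. Then for every $\mu\ge2$, every $X\in\cX(\mu,f)$ of minimal $\tilde w$-loss satisfies
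\[
\log\APP(X)\le(1+C\sqrt\eta)\,\log\APP(\OPT(\mu,f)).
\]
\end{lemma}

\begin{proof}
Let $\ee_{\max}$ and $\ee_{\min}$ be the largest and the smallest gap of $X$, and let $n:=\lceil\eta^{-1/2}\rceil\ge2$. By Lemma~\ref{lem:equal}, it suffices to show $\ee_{\max}\le(1+O(1/n))\,\ee_{\min}$. The symbols $L$, $\rho$, and $P$ refer to $w$. Note that $g(s,t)=\Theta(t-s)$ and $L(s,t)=\Theta((t-s)^2)$.

\emph{First, nearby gaps are almost equal.} Suppose that $\ee_i>\ee_{i-1}$. Moving $x_i$ to the right does not decrease the $\tilde w$-loss, so~\eqref{eq:edges} gives
\[
(1-\eta)\,P(x_i,\ee_i)\le(1+\eta)\,P(x_i,\ee_{i-1}).
\]
As $\rho$ lies between two positive constants, $\ee_i\le(1+O(\eta))\,\ee_{i-1}$. The case $\ee_i<\ee_{i-1}$ is symmetric. Hence all gaps are positive, and two gaps whose indices differ by at most $2n$ have ratio $1+O(1/n)$. We may therefore assume that a largest and a smallest gap are further apart than this. Then there are disjoint intervals $J^+$ and $J^-$, each made up of $n$ consecutive parts of $X$, such that the gaps in $J^+$ are at least $(1-O(1/n))\,\ee_{\max}$ and those in $J^-$ are at most $(1+O(1/n))\,\ee_{\min}$.

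We transfer one point from $J^-$ to $J^+$. That is, we divide $J^+$ into $n+1$ parts with equal gaps $\alpha$, and $J^-$ into $n-1$ parts with equal gaps $\beta$.

\emph{Second, the transfer changes the gaps only slightly.} Suppose that an interval has a partition $s_0<\dots<s_m$ with gaps at least $u$ and a partition $t_0<\dots<t_{m+1}$ with gaps at most $v$. We claim that $u\le(1+O(1/m))\,v$. Assume $u>v$. We have $\partial_\ee T_\ee=1/g_t\ge c>0$. We also have $T_\ee'=-g_s/g_t\ge e^{-C\ee}$, since $\log(-g_s/g_t)$ is smooth and vanishes on the diagonal. Let $d_j:=s_j-t_j$, so that $d_0=0$. By induction on $j<m$, we get $d_j\ge0$ and
\[
d_{j+1}\ge T_u(s_j)-T_v(t_j)\ge c\,(u-v)+e^{-Cv}d_j .
\]
As $mv\le mu=O(1)$, it follows that $d_m=\Omega(m(u-v))$. But $d_m=t_{m+1}-t_m=O(v)$, which proves the claim. Applying it to the old and new partitions of $J^+$ and of $J^-$ gives
\begin{equation}\label{eq:ab}
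\alpha\ge(1-O(1/n))\,\ee_{\max},\qquad\beta\le(1+O(1/n))\,\ee_{\min}.
\end{equation}

\emph{Third, we bound the gain of the transfer.} By~\eqref{eq:inv}, the integral
\begin{equation}\label{eq:kappa}
\kappa(\ee):=\int_s^{T_\ee(s)}\rho(\sigma,\ee)\,d\sigma=\Theta(\ee)
\end{equation}
has derivative zero in $s$, so it does not depend on $s\in I_\ee$. Substituting $\ee=g(\sigma,\tau)$ for $\tau$ in~\eqref{eq:loss} yields
\[
L(s,t)=\int_0^{g(s,t)}\!\!\int_s^{T_\ee^{-1}(t)}\rho(\sigma,\ee)\,d\sigma\,d\ee
=\int_0^{g(s,t)}\Bigl(\int_s^t\rho(\sigma,\ee)\,d\sigma-\kappa(\ee)\Bigr)d\ee .
\]
The bracket is nonnegative for $\ee\le g(s,t)$. It is nonpositive for $g(s,t)\le\ee\le G$, because $[s,t]$ is then contained in an interval with gap $\ee$. With $Q(u):=\int_0^u\kappa(\ee)\,d\ee$ we obtain
\[
L(s,t)\ge\int_s^tP(\sigma,u)\,d\sigma-Q(u)\qquad\text{for all }u\in[0,G],
\]
with equality for $u=g(s,t)$. Let $L_{\mathrm{old}}$ and $L_{\mathrm{new}}$ be the $w$-losses on $J^+\cup J^-$ before and after the transfer. We sum the inequality over the old parts, with $u=\alpha$ on $J^+$ and $u=\beta$ on $J^-$. For the new parts it is an equality. Hence
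\[
L_{\mathrm{old}}-L_{\mathrm{new}}\ge Q(\alpha)-Q(\beta).
\]
The optimality of $X$ for $\tilde w$ gives $(1-\eta)L_{\mathrm{old}}\le(1+\eta)L_{\mathrm{new}}$. Therefore
\[
Q(\alpha)-Q(\beta)\le2\eta\,L_{\mathrm{old}}=O(\eta\,n\,\ee_{\max}^2)=O(\ee_{\max}^2/n).
\]
By~\eqref{eq:kappa}, this implies $\alpha^2-\beta^2\le O(\ee_{\max}^2/n)$. Together with~\eqref{eq:ab} we get $(1-O(1/n))\,\ee_{\max}^2\le\ee_{\min}^2$, which proves the lemma if $\eta_0$ is small enough.
\end{proof}

\subsection{Analytic results for simpler distributions}

We use the following case of a theorem of Aistleitner, Bilyk, and Nikolov~\cite[Theorem~1]{ABN}. For every probability measure on $[0,1]^2$ and every $k\ge2$, there are $k$ points whose empirical distribution function differs from that of the measure by at most $c\,(\log k)^{3/2}/k$ everywhere, where $c$ is an absolute constant.

\begin{theorem}\label{thm:finite}
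For every smooth front $f$ there are constants $C$ and $k_0$ such that the following holds. For each $k\ge k_0$ there are reference points $r^{(1)},\dots,r^{(k)}$ such that, for every $\mu\ge2$, every maximizer $X$ of $\sum_j\HYP_{r^{(j)}}$ over $\cX(\mu,f)$ satisfies
\[
\log\APP(X)\le\Bigl(1+C\,\frac{(\log k)^{3/4}}{\sqrt k}\Bigr)\log\APP(\OPT(\mu,f)).
\]
\end{theorem}

\begin{proof}
Apply the quoted theorem, after rescaling, to the distribution $\nu$ of Theorem~\ref{thm:main} on $[a,b]\times[f(b),f(a)]$. Let $\tilde w$ be the empirical distribution function of the resulting points. As $w_\nu\ge w_\nu(a,f(b))>0$ on $B$, Lemma~\ref{lem:stable} applies with $\eta=O((\log k)^{3/2}/k)$.
\end{proof}

For large populations there is also an explicit choice with independent coordinates. Its values on the front are the ones suggested by the density formula of~\cite{ABBZgecco}, and Lemma~\ref{lem:stable} adds the control of the worst gap. We write $y_\pm:=\max\{\pm y,0\}$.

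\begin{theorem}\label{thm:indep}
Let $f$ be a smooth front and $q(x):=|f'(x)|/(f(x)-xf'(x))^2$. Let $\tilde\nu$ be the law of independent $r_1\in[a,b]$ and $r_2\in[f(b),f(a)]$ with
\[
\Pr[r_1\le x]=\exp\Bigl(-\int_x^b(q'/q)_+\Bigr),\qquad
\Pr[r_2\le f(x)]=\exp\Bigl(-\int_a^x(q'/q)_-\Bigr)
\]
for $x\in[a,b]$. If $X_\mu$ maximizes $\HYP_{\tilde\nu}$ over $\cX(\mu,f)$, then
\[
\lim_{\mu\to\infty}\frac{\log\APP(X_\mu)}{\log\APP(\OPT(\mu,f))}=1 .
\]
\end{theorem}

\begin{proof}
Let $w$ be a balanced weight. Dividing~\eqref{eq:kappa} by $\ee$ and letting $\ee\to0$ shows that $\rho(s,0)/g_t(s,s)$ is constant. So $w(s,f(s))$ is proportional to $g_t(s,s)^2/|f'(s)|$, which is $q(s)$ by~\eqref{eq:partials}. By construction, $w_{\tilde\nu}(s,f(s))$ is proportional to $q(s)$ as well. Thus a constant multiple $\tilde w$ of $w_{\tilde\nu}$ agrees with $w$ on the front. Both weights are continuous and positive on $B$.

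Given $0<\eta\le\eta_0$, choose $d>0$ such that $|\tilde w/w-1|\le\eta$ at all points $(s,f(t))\in B$ with $t-s\le d$. Let $\bar w$ equal $\tilde w$ at these points and $w$ elsewhere. For both $\tilde w$ and $\bar w$, equally spaced points have loss $O(1/\mu)$, so every minimizer satisfies $x_{i+1}-x_i=O(\mu^{-1/2})$. On sets with all $x_{i+1}-x_i\le d$ the two losses agree. For large $\mu$ they therefore have the same minimizers. Applying Lemma~\ref{lem:stable} to $\bar w$ and letting $\eta\to0$ proves the claim.
\end{proof}

\section{Influence of the extreme points}\label{sec:free}

We now optimize over $\widehat{\cX}(\mu,f)$ on a smooth front. A set then has two additional \emph{outer gaps}
\[
\ee_0:=\log\bigl(f(a)/f(x_1)\bigr),\qquad\ee_\mu:=\log(b/x_\mu),
\]
and $\log\APP(X)=\max\{\ee_0,\dots,\ee_\mu\}$. The proof of Lemma~\ref{lem:equal} applies to these $\mu+1$ gaps as well. It shows that $\OPTr(\mu,f)$ is the unique set for which they are all equal (cf.~\cite{FNT}).

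\subsection{Analytic results for the expected hypervolume}

Theorem~\ref{thm:main} gives a distribution that wastes at most two points. To see this, move the atom of $\nu$ at $(a,f(b))$, of mass $\lambda>0$, to $(a-M,f(b)-M)$. The weight on $B$ does not change. For $\mu\ge2$, replacing $x_1$ by $a$ now gains at least $\lambda M(f(a)-f(x_1))$ and loses at most $(x_1-a)f(a)$. The other end is analogous. For large $M$, independent of $\mu$, every maximizer thus contains both extreme points and equals $\OPT(\mu,f)$. For $\mu\ge3$, its ratio is at most that of $\OPTr(\mu-2,f)$.

The next theorem shows that some waste is unavoidable. In particular, the dependence on $\mu$ of the best reference points in~\cite{FNT} cannot be removed by randomization, even on a linear front.

\begin{theorem}\label{thm:no}
Let $f$ be a smooth front, and let $\nu$ be any reference distribution with $\HYP_\nu(X)>0$ for some solution set $X$. For all sufficiently large $\mu$, the set $\OPTr(\mu,f)$ does not maximize $\HYP_\nu$ over $\widehat{\cX}(\mu,f)$.
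\end{theorem}

\begin{proof}
Let $X=\OPTr(\mu,f)$ have the common gap $\ee$, and put $p:=|f'(a)|$. The $\mu+1$ parts into which $X$ divides $[a,b]$ all have length $\Theta(\ee)$, so $\ee=\Theta(1/\mu)$. The definition of $\ee_0$ and~\eqref{eq:partials} give $x_1-a\sim\ee f(a)/p$ and $x_2-x_1\sim\ee(f(a)+ap)/p$. Hence
\begin{equation}\label{eq:half}
\lim_{\mu\to\infty}\frac{x_1-a}{x_2-a}=\frac{f(a)}{2f(a)+ap}<\frac12 .
\end{equation}
We show that for large $\mu$ the point $x_1$ has a better position.

Assume first that $\Pr[r_1<a,\ r_2<f(a)]>0$. Then $w_\nu$ is bounded away from zero on a square $[a-d,a]\times[f(a)-d,f(a)]$ with $d>0$. Moving $x_1$ to $a$ gains $\Omega(\ee)$ in this square. It loses only the rectangle $(a,x_1]\times(f(x_2),f(x_1)]$, whose weight is $O(\ee^2)$.

Assume now that this probability is zero. Then $w_\nu(z)=0$ whenever $z_1<a$ and $z_2<f(a)$. Moreover, $w_\nu(z)$ tends to $\lambda:=\Pr[r_1\le a,\ r_2<f(a)]$ as $z_1\downarrow a$ and $z_2\uparrow f(a)$. Adding a point $x\in[a,x_2]$ to $\{x_2,\dots,x_\mu\}$ therefore increases the expected hypervolume by
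\[
\lambda p\,(x-a)(x_2-x)+o(\ee^2),
\]
uniformly in $x$. If $\lambda>0$, then by~\eqref{eq:half} the midpoint $(a+x_2)/2$ is strictly better than $x_1$. If $\lambda=0$, then removing $x_1$ costs $o(\ee^2)$. By the assumption on $\nu$, the weight $w_\nu$ is positive at some point strictly below the front. It is then bounded away from zero on the quadrant above this point, which contains a fixed arc of the front. Inserting a point halfway between two consecutive solutions on this arc gains $\Omega(\ee^2)$.
\end{proof}

\subsection{Analytic results for the cone spanned by the front}

The obstruction disappears if we discard the part of the objective space that is not met by any scaled copy of the front. Let
\[
\Gamma:=\{z\in(0,\infty)^2\mid f(b)/b\le z_2/z_1\le f(a)/a\}
\]
and
\[
\HYP^\Gamma_\nu(X):=\E\bigl[\vol\{z\in D(X)\cap\Gamma\mid z\ge r\}\bigr].
\]

\begin{theorem}\label{thm:cone}
For every smooth front $f$ there is a reference distribution $\nu$ such that, for every $\mu\ge1$, the unique maximizer of $\HYP^\Gamma_\nu$ over $\widehat{\cX}(\mu,f)$ is $\OPTr(\mu,f)$. For linear fronts and the fronts $c/x$, one can take the fixed reference point $(0,0)$.
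\end{theorem}

\begin{proof}
Extend $f$ to a smooth front on an interval $[a',b']\supset[a,b]$ with $a'=af(b)/f(a)$ and $f(b')=af(b)/b$. Let $\nu$ be the distribution of Theorem~\ref{thm:main} for the extended front, and let $g$ and $P$ refer to this front too. For $X\in\widehat{\cX}(\mu,f)$ define $x_0\in[a',a]$ and $x_{\mu+1}\in[b,b']$ by
\[
x_0=a\,f(x_1)/f(a),\qquad f(x_{\mu+1})=x_\mu\,f(b)/b .
\]
Inserting $\delta=f(a)/f(x_1)$ and $\delta=b/x_\mu$ into~\eqref{eq:gap} shows that $g(x_0,x_1)=\ee_0$ and $g(x_\mu,x_{\mu+1})=\ee_\mu$.

The points $(x_0,f(x_1))$ and $(x_\mu,f(x_{\mu+1}))$ are where the boundary of $D(X)$ leaves $\Gamma$. So within $\Gamma$, for every $1\le i\le\mu$, the horizontal edge at $(x_i,f(x_i))$ ends at abscissa $x_{i-1}$, and the vertical edge ends at height $f(x_{i+1})$. Moving $x_i$ to the right pushes the vertical edge outwards at speed $1$ and the horizontal edge inwards at speed $|f'(x_i)|$. With~\eqref{eq:edges} we get
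\begin{align*}
\frac{\partial}{\partial x_i}\HYP^\Gamma_\nu(X)
&=\int_{f(x_{i+1})}^{f(x_i)}w_\nu(x_i,y)\,dy-|f'(x_i)|\int_{x_{i-1}}^{x_i}w_\nu(x,f(x_i))\,dx\\
&=P(x_i,\ee_i)-P(x_i,\ee_{i-1}).
\end{align*}
If two adjacent gaps differ, moving their common point into the larger one is feasible and strictly improves $X$. Hence a maximizer has $\ee_0=\dots=\ee_\mu$ and equals $\OPTr(\mu,f)$.

For $r=(0,0)$ the weight is $1$ on $\Gamma$. An edge belonging to a gap $\ee$ ends at a point $z$ for which $e^\ee z$ lies on the front. Computing the edge lengths from this, we find that the derivative has the same form, with $P(x,\ee)=d\,(1-e^{-\ee})$ if $f(x)=d-px$, and with $P(x,\ee)=(c/x)(1-e^{-2\ee})$ if $f(x)=c/x$. Both functions increase strictly in $\ee$, so the same argument applies.
\end{proof}

\section{Conclusions}

A single reference point has little influence on how the hypervolume spreads a population over a front. An average over reference points controls the spread exactly. On every smooth bi-objective front, one reference distribution makes the expected hypervolume select the optimal multiplicative approximation containing the extreme points, for all population sizes and without other local optima. A fixed finite number of reference points comes within any prescribed factor of the optimal error. Without the extreme points, exact optimality for all $\mu$ is impossible, but it holds again once the volume is restricted to the cone spanned by the front.

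Our distributions are built from the front, so it is natural to ask whether an algorithm can learn them during its run. For fronts with a horizontal or vertical tangent, which include the nonlinear fronts examined numerically in~\cite{FNT}, we have obtained a suitable measure (Theorem~\ref{thm:measure}) but not a reference distribution. The best dependence on $k$ in Theorem~\ref{thm:finite} also remains open. So does the case of three or more objectives, where the regions approximated by the individual points no longer tile the front.

\begin{thebibliography}{99}

\bibitem{ABN} C.~Aistleitner, D.~Bilyk, and A.~Nikolov. Tusn\'ady's problem, the transference principle, and non-uniform QMC sampling. In \emph{Monte Carlo and Quasi-Monte Carlo Methods 2016}. Springer, 2018. arXiv:1703.06127.

\bibitem{ABBZfoga} A.~Auger, J.~Bader, D.~Brockhoff, and E.~Zitzler. Theory of the hypervolume indicator: optimal $\mu$-distributions and the choice of the reference point. In \emph{Proc.\ FOGA}, 2009.

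\bibitem{ABBZgecco} A.~Auger, J.~Bader, D.~Brockhoff, and E.~Zitzler. Investigating and exploiting the bias of the weighted hypervolume to articulate user preferences. In \emph{Proc.\ GECCO}, 2009.

\bibitem{ABBZtcs} A.~Auger, J.~Bader, D.~Brockhoff, and E.~Zitzler. Hypervolume-based multiobjective optimization: theoretical foundations and practical implications. \emph{Theoretical Computer Science}, 425:75--103, 2012.

\bibitem{BNPRW} N.~Beume, B.~Naujoks, M.~Preuss, G.~Rudolph, and T.~Wagner. Effects of 1-greedy $\mathcal{S}$-metric-selection on innumerably large Pareto fronts. In \emph{Proc.\ EMO}, 2009.

\bibitem{BF13} K.~Bringmann and T.~Friedrich. Approximation quality of the hypervolume indicator. \emph{Artificial Intelligence}, 195:265--290, 2013.

\bibitem{Busemann} H.~Busemann. Problem IV: Desarguesian spaces. In \emph{Mathematical Developments Arising from Hilbert Problems}. American Mathematical Society, 1976.

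\bibitem{EDY} M.~Emmerich, A.~Deutz, and I.~Yevseyeva. On reference point free weighted hypervolume indicators based on desirability functions and their probabilistic interpretation. \emph{Procedia Technology}, 16, 2014.

\bibitem{FBVI} T.~Friedrich, K.~Bringmann, T.~Vo{\ss}, and C.~Igel. The logarithmic hypervolume indicator. In \emph{Proc.\ FOGA}, 2011.

\bibitem{FNT} T.~Friedrich, F.~Neumann, and C.~Thyssen. Multiplicative approximations, optimal hypervolume distributions, and the choice of the reference point. \emph{Evolutionary Computation}, 23(1):131--159, 2015. arXiv:1309.3816.

\bibitem{IIMN} H.~Ishibuchi, R.~Imada, N.~Masuyama, and Y.~Nojima. Use of two reference points in hypervolume-based evolutionary multiobjective optimization algorithms. In \emph{Proc.\ PPSN}, 2018.

\bibitem{Kuczma} M.~Kuczma. \emph{Functional Equations in a Single Variable}. PWN, Warsaw, 1968.

\bibitem{PY00} C.~H. Papadimitriou and M.~Yannakakis. On the approximability of trade-offs and optimal access of web sources. In \emph{Proc.\ FOCS}, 2000.

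\bibitem{Takens} F.~Takens. Normal forms for certain singularities of vectorfields. \emph{Annales de l'Institut Fourier}, 23(2):163--195, 1973.

\bibitem{WB26} M.~T. Wittmann and N.~Boehmer. Understanding Pareto compliant quality indicators via axiomatic analysis. arXiv:2612.23361, 2026.

\bibitem{ZBT07} E.~Zitzler, D.~Brockhoff, and L.~Thiele. The hypervolume indicator revisited: on the design of Pareto-compliant indicators via weighted integration. In \emph{Proc.\ EMO}, 2007.

\bibitem{ZT99} E.~Zitzler and L.~Thiele. Multiobjective evolutionary algorithms: a comparative case study and the strength Pareto approach. \emph{IEEE Transactions on Evolutionary Computation}, 3(4):257--271, 1999.

\end{thebibliography}

\end{document}
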